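\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\fedave}{\textsf{FedAvg}}
\newcommand{\fedprox}{\textsf{FedProx}}
\newcommand{\folb}{\textsf{FOLB}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{How Fast Can Federated Learning Converge Without Memory?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many federated learning algorithms seek faster convergence by choosing which devices participate and how their updates are weighted, while carrying only the global model between rounds. Some, such as \folb{}, also negate updates, which puts them outside the known lower bounds for device ordering. We prove that no numerically stable algorithm of this kind converges linearly on smooth, strongly convex losses when at least three devices sit out each round. Its worst-case error after $T$ rounds is at least $T^{-O(\log T)}$. This holds for signed weights, for polynomially many local steps, and for a server that knows every loss and plans all rounds jointly. One extra vector of memory gives linear convergence on the same instances. We also show that negation has real power. The optimal error with nonnegative weights is $\Theta(1/T)$, whereas a fixed schedule of devices and signs attains $O(1/T^2)$, assuming no smoothness beyond Lipschitz gradients. On non-convex losses this schedule finds an $\epsilon$-stationary point in $O(\epsilon^{-5/2})$ rounds.
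\end{abstract}

\begin{IEEEkeywords}
Federated learning, device selection, signed aggregation, lower bounds
\end{IEEEkeywords}

\section{Introduction}
Edge networks hold large amounts of data that cannot be moved to a datacenter. Federated learning trains on such data in rounds: a server sends its model to a few devices, they train locally, and the server combines the results \cite{fedavg,fedprox}. Since the devices hold different data, each small cohort pulls the model in a different direction, and convergence is slow.

There are two families of remedies. The first stores additional vectors, such as past gradients or control variates, and converges linearly on strongly convex losses \cite{sag,scaffold}. The second keeps the protocol and changes only the selection of devices and the aggregation weights \cite{folb,poc,ocs,exprox}. Nguyen \textit{et al.} \cite{folb} took the second approach unusually far. Their \folb{} algorithm weights each update by its alignment with an estimate of the global gradient, and it \emph{negates} misaligned updates. They analyze one round at a time, and they close by asking what could be gained by coupling decisions across rounds.

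In this paper we ask whether the second family can ever match the first. Negation is what makes the question difficult. Lower bounds for device ordering typically exhibit a bias of fixed sign that accumulates, and a negated update can cancel such a bias. We show that this cancellation does improve the convergence exponent, and that it nevertheless cannot produce linear convergence.

\subsection{Outline and Summary of Contributions}
Table~\ref{tab} summarizes our results.
\begin{itemize}
\item We prove that every stable memoryless algorithm has worst-case error at least $T^{-O(\log T)}$, whatever its selection rule, weights and local solver (Section~\ref{sec:main}). This is our main result.
\item We show that with nonnegative weights the optimal error is $\Theta(1/T)$, so no selection rule improves on the exponent of cyclic order (Section~\ref{sec:pos}).
\item We construct a data-independent schedule of devices and signs with error $O(1/T^2)$ under Lipschitz gradients (Section~\ref{sec:neg}).
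\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case distance to the optimum after $T$ rounds, for fixed $N\ge K+3$ and smooth, strongly convex losses.}
\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm class & Lower bound & Upper bound\\
\midrule
Memoryless, nonnegative & $\Omega(1/T)$ & $O(1/T)$\\
Memoryless, signed, stable & $T^{-O(\log T)}$ & $O(1/T^2)$\\
One extra vector & & $e^{-\Omega(T)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The fixed points of \fedave{} and \fedprox{} are biased \cite{fedsplit}, but this concerns two particular algorithms. Lower bounds for general distributed methods \cite{as15,patel} allow memory, so they cannot exclude linear convergence.

Two lines of work are closest to ours. Rajput \textit{et al.} \cite{rajput} and Cha \textit{et al.} \cite{cha} proved that gradient steps taken in arbitrary permutations have distance error $\Omega(1/T)$, a rate attained by \textsf{GraB} \cite{grab}. Their bounds assume one component per step and a constant positive step size, and variable step sizes are left open in \cite{rajput}. In operator splitting, Ryu \cite{ryu} proved that three monotone operators cannot be split without enlarging the state, and Malitsky and Tam \cite{mt} determined the minimal state for $N$ operators. These results concern a fixed iteration that uses each resolvent once. We allow schedules that vary with time, depend on the instance and reuse devices freely, and we obtain a quantitative bound.

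Negative steps are classical in high-order splitting methods \cite{yoshida,suzuki}, and their cost for linear problems has recently been reduced \cite{murota}. Shaw and Whalley \cite{shaw} combine symmetric splitting with momentum, which is a form of memory, to reduce stochastic gradient bias. High-order splitting rests on Taylor expansions and so needs more derivatives than we assume.

Our proof borrows Fourier features \cite{rr}, a Nikolskii-type inequality for shift-invariant spaces \cite{be}, and policy improvement \cite{howard}. Its plan is modeled on the fact that the shortest words in the derived series of a free group grow exponentially with depth \cite{et}.

\section{Preliminaries and Modeling Assumptions}

\subsection{System and Learning Model}
There are $N$ devices with losses $F_k:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\frac1N\sum_kF_k$, and $w^\star$ denotes the minimizer when it is unique. At most $K$ devices contribute updates in a round. We write
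\[
v_k(y)=y-\nabla F_k(y)
\]
for a unit gradient step. The unit is a normalization, as our hard instances have curvature close to one.

\subsection{Memoryless Federated Learning Algorithms}
\begin{definition}[Memoryless run]\label{def:run}
In round $t$, each device $k$ in a set $S_t$ with $|S_t|\le K$ evaluates its gradient at up to $E$ points. Each such point satisfies
\begin{equation}\label{eq:local}
y=\pi_y w^t+\sum_{y'}b_{y,y'}\,v_k(y'),
\end{equation}
where $y'$ ranges over the points of the same device and round, including $y$. The next model is
\begin{equation}\label{eq:global}
w^{t+1}=g_tw^t+\sum_{k\in S_t}\sum_{y}\lambda_y\,v_k(y).
\end{equation}
The coefficients in each equation are real and sum to one.
\end{definition}

Nothing is assumed about how the sets and coefficients are chosen. They may depend on all inner products between gradients, or on the entire instance. The restriction is that $w^t$ is the only vector from earlier rounds that enters \eqref{eq:local} and \eqref{eq:global}.

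\begin{definition}[Stable and nonnegative runs]\label{def:stable}
A run is $\Lambda$-\emph{stable} if
\begin{itemize}
\item[(i)] all $\pi_y$ and $g_t$ are nonnegative;
\item[(ii)] the absolute values of the coefficients in each equation \eqref{eq:local} and \eqref{eq:global} sum to at most $\Lambda$;
\item[(iii)] $g_sg_{s+1}\cdots g_t\le\Lambda$ for all $s\le t$.
\end{itemize}
It is \emph{nonnegative} if all coefficients are nonnegative.
\end{definition}

The \emph{gain} $g_t$ is the factor by which round $t$ would multiply the model if every loss were $\frac12\norm w^2$. Stability thus says that on this test problem the algorithm does not overshoot, and amplifies perturbations by at most $\Lambda$. Negative weights, and rounds with $g_t>1$, are permitted.

The standard algorithms fit this description. The exact \fedprox{} solution with parameter $\mu\ge0$ is $y=(\mu w^t+v_k(y))/(1+\mu)$. A gradient step of size $\eta\le1/(1+\mu)$ on the proximal objective maps $y$ to $(1-\eta-\eta\mu)y+\eta v_k(y)+\eta\mu w^t$, and $\mu=0$ gives \fedave{}. In each case the local model $w_k^{t+1}$ is a convex combination with some coefficient $\pi_k$ on $w^t$. The aggregation
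\[
w^{t+1}=w^t+\sum_{k\in S_t}\alpha_k(w_k^{t+1}-w^t)
\]
then has $g_t=1-\sum_k\alpha_k(1-\pi_k)$. Weighted averaging gives a nonnegative run under any selection rule. The single-cohort \folb{} weights satisfy $\sum_k|\alpha_k|=1$ and $\sum_k\alpha_k\ge0$, so with a common local solver \folb{} is $2$-stable.

\subsection{ML Model Assumptions}
\noindent\textbf{Assumption 1 (Lipschitz gradients).} Each $\nabla F_k$ is $L$-Lipschitz, and $\Delta=f(w^0)-\inf f$ is finite.

\smallskip
\noindent\textbf{Assumption 2 (Bounded dissimilarity).} There are $G\ge0$ and $B\ge1$ with $\norm{\nabla F_k(w)}\le G+B\norm{\nabla f(w)}$ for all $k,w$.

\smallskip
The analysis in \cite{folb} takes $G=0$. That forces every stationary point of $f$ to be stationary for every device \cite{yuanli}, which removes the difficulty studied here.

Our lower bounds use instances that are easy by the usual measures. We call an instance \emph{well conditioned} if $w^0=0$, $\norm{w^\star}\le1$, and for every $k$, everywhere,
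\[
\tfrac12I\preceq\nabla^2F_k\preceq\tfrac32I,\qquad \norm{\nabla F_k-\nabla f}\le2.
\]
A server with one spare vector can accumulate $\nabla f(w)$ over $\lceil N/K\rceil$ rounds and take a unit step. On such an instance each step at least halves the error.

\textbf{Technical approach:} We split the model into layers. Whenever a device evaluates its gradient, it writes into layer $j$ a faint record of where the lower layers were. To finish near $w^\star$, a run must cancel its records, so it must return to nearly the same places with the same devices. Each return allows us to shorten the run. The shorter run is still accurate in all layers but the top one, so the argument can be repeated. A constant fraction of the run disappears each time, and $O(\log T)$ layers leave nothing.

\section{Linear Convergence Needs Memory}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $K\ge1$, $N\ge K+3$, $T\ge2$ and $E,\Lambda\ge1$, there is a finite-dimensional, well-conditioned instance on which every $\Lambda$-stable memoryless run satisfies
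\[
\norm{w^T-w^\star}\ge (TE\Lambda)^{-CK^2\log T}.
\]
\end{theorem}

All proofs are in the appendix. The instance is fixed before the run is chosen, so the theorem covers adaptive and randomized algorithms, including those that optimize all $T$ rounds jointly. The loss gap is at least a quarter of the squared distance.

\textbf{Implications.} If $E$ and $\Lambda$ are polynomial in $T$, then guaranteeing error $\epsilon$ requires
\[
T\ge\exp\Big(\Omega\big(K^{-1}\sqrt{\log(1/\epsilon)}\big)\Big).
\]
This exceeds every power of $\log(1/\epsilon)$, while one extra vector brings the count down to $O(\frac NK\log\frac1\epsilon)$. For fixed $K$, linear convergence remains impossible whenever $\log(E\Lambda)=o(T/\log T)$.

\textbf{Role of partial participation.} Some condition on $N-K$ is necessary. If $K=N-1$, a gradient step on $N-1$ devices followed by a proximal step on the last is forward--backward splitting. With a small step this is a nonnegative memoryless run, and its even iterates converge linearly. Only $N=K+2$ is left undecided.

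\section{The Limit of Device Selection}\label{sec:pos}
Without negation the obstruction is much stronger.

\begin{theorem}\label{thm:pos}
There is an absolute constant $c>0$ with the following property. For all $K,T\ge1$ and $N\ge K+2$, there is a well-conditioned instance in dimension $K+3$ on which every nonnegative memoryless run, with any $E$, satisfies
\[
\norm{w^T-w^\star}\ge \frac{c}{K^2T}.
\]
\end{theorem}

\textbf{Comparison:} The exponent is that of \cite{rajput,cha}. Here it holds for cohorts, local training, varying step sizes and selections that are not permutations. Cyclic \fedprox{} attains it (Appendix~\ref{app:neg}). Hence selection by gradient alignment, even with exact inner products and full lookahead, cannot improve the worst-case exponent of a fixed cyclic order.

\section{Faster Convergence Through Negated Updates}\label{sec:neg}
We now pass the barrier of Theorem~\ref{thm:pos} with one device per round and weights $\pm1$. For $b\in\{1,2\}$ and $\eta>0$ we use two kinds of rounds:
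\begin{itemize}
\item a \emph{negated} gradient update, $w\mapsto w+b\eta\nabla F_k(w)$;
\item a \fedprox{} update with $\mu=1/(b\eta)$, which maps $w$ to the solution of $w'=w-b\eta\nabla F_k(w')$.
\end{itemize}
A \emph{cycle} is a finite list of such rounds with a common $\eta$. Below, $C_N$ denotes constants that depend only on $N$.

\begin{theorem}\label{thm:neg}
For every $N$ there is a cycle, independent of the losses and the dimension, whose repetition has the following guarantees under Assumptions~1 and~2.
\begin{itemize}
\item[(a)] With a suitable constant $\eta$, it reaches a point with $\norm{\nabla f}\le\epsilon$ within $C_N L\Delta\epsilon^{-2}(\sqrt B+\sqrt{G/\epsilon})$ rounds.
\item[(b)] If $f$ is strongly convex, then with suitable decreasing $\eta$ it satisfies $\norm{w^T-w^\star}=O(1/T^2)$ at the ends of cycles.
\end{itemize}
\end{theorem}

The theorem follows from the next lemma. The usual proof of an $\eta^3$ error bound matches Hessian terms, which is not possible under Assumption~1. We instead arrange that each unwanted gradient is canceled by the same device at almost the same point.

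\begin{lemma}\label{lem:cycle}
Let $D=N!$. There is a cycle whose map $W_\eta$ satisfies, for all $\eta\le1/(C_NL)$ and all $x$,
\begin{multline*}
\norm{W_\eta(x)-x+DN\eta\nabla f(x)}\\
\le C_N\big(L\eta^2\norm{\nabla f(x)}+L^2\eta^3\max_k\norm{\nabla F_k(x)}\big).
\end{multline*}
\end{lemma}

The gain of this cycle is $1-DN\eta+O(\eta^2)$, so for small $\eta$ the run is $2$-stable and Theorem~\ref{thm:main} applies to it. The cycle is very long when $N$ is large. It separates convergence exponents and is not meant as a practical method.

\section{Conclusion}
Device selection alone is limited to error $1/T$. Negating updates according to a multi-round plan improves this to $1/T^2$. No stable combination of selection, weighting and local training converges linearly without memory.

We have not determined the optimal rate with signed weights, which lies between $T^{-2}$ and $T^{-O(\log T)}$. Theorem~\ref{thm:main} also leaves open runs that overshoot or that amplify perturbations nearly exponentially, and its instances have a dimension that grows rapidly with $T$.

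\appendices

\section{Proof of Theorem~\ref{thm:main}}
In this appendix $O(\cdot)$ hides only absolute constants, and $C_0$ is a sufficiently large absolute constant. Set
\begin{gather*}
q=K+3,\quad M=3qTE\Lambda,\quad Q=M^{10},\\
J=\lceil8q\ln T\rceil+20q+1,\quad \cC_*=15^JM^3,\\
\delta=1/(8q\cC_*),\quad R=(C_0MQ^2\cC_*/\delta)^4,\\
a_j=R^{-3j},\quad r_j=Ra_j,\quad \rho_j=R^2a_j .
\end{gather*}
Note that $\rho_{j+1}=a_j/R$. We will show that $\norm{w^T-w^\star}>\rho_{J+1}=R^{-3J-1}$. This suffices, because $J=O(K\log T)$ and $\log R=O(K\log(TE\Lambda))$.

\subsection{The instance}
Divide the devices as evenly as possible into $q$ \emph{types}. Devices of one type share a loss, and from now on $k$ indexes types. The fraction $\theta_k$ of devices of type $k$ satisfies $1/(2q)\le\theta_k\le2/(q+1)\le2/5$.

The space is an orthogonal sum of layers $H_0\oplus\dots\oplus H_J$. We write $w_{[j]}$ for layer $j$ and $w_{[<j]}$ for the layers below it. Let $H_0=\mathbb R^q$, with standard basis $e_k$, and put $w^\star=(\theta,0,\dots,0)$.

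Suppose that the layers below $j$ are defined and finite-dimensional. Let $\gamma$ be a standard Gaussian vector in their sum, and let $s$ be independent and uniform on $[-1,1]$. Define $\Phi(x)=e^{is\langle\gamma,x\rangle}$, an element of $L^2(s,\gamma)$ viewed as a real Hilbert space. The map $\Phi$ and its first two derivatives have norm at most one, and
\begin{equation}\label{eq:kernel}
0\le\langle\Phi(x),\Phi(x')\rangle=\int_0^1e^{-s^2\norm{x-x'}^2/2}ds\le\frac{2}{\norm{x-x'}}.
\end{equation}
By compactness there is a finite-rank orthogonal projection $\Pi_j$ such that $\phi_j(x)=\Pi_j\Phi(x/r_j)$ is within $1/R$ of $\Phi(x/r_j)$ whenever $\norm x\le M^3$. Let $H_j$ consist of $q$ copies of the range of $\Pi_j$, and let $w_{[j,k]}$ be the $k$th copy. We abbreviate $\phi_j(w_{[<j]})$ to $\phi_j(w)$.

Let $\chi(z)=z\beta(\norm z)$, where $\beta$ is a fixed smooth cutoff equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Define
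\begin{multline*}
F_k(w)=\tfrac12\norm w^2-\langle e_k,w_{[0]}\rangle\\
-\sum_{j=1}^Ja_jr_j\big\langle\chi(w_{[j,k]}/r_j),\,\phi_j(w)-\phi_j(w^\star)\big\rangle .
\end{multline*}
The $j$th summand depends only on layers $0,\dots,j$. Its gradient is $O(a_j)$ and vanishes at $w^\star$, and its Hessian is $O(1/R)$. Hence $w^\star$ minimizes $f$ and the instance is well conditioned. Also, for every $y$ and $j\ge1$,
\begin{equation}\label{eq:v0}
v_k(y)_{[0]}=e_k+O(a_1),\qquad v_k(y)_{[j]}=O(a_j).
\end{equation}

Fix a $\Lambda$-stable run. Since $w^0=0$, every iterate and evaluation point is a linear combination of vectors $v_k(\cdot)$ with total absolute coefficient at most $T\Lambda^3$. So it has norm at most $M^3$, and its layer $j\ge1$ has norm $O(M^3a_j)\le r_j$. The cutoff is therefore inactive, and at every evaluation point
\begin{equation}\label{eq:vj}
v_k(y)_{[j,l]}=\mathbf 1_{l=k}\,a_j\big(\phi_j(y)-\phi_j(w^\star)\big)+O(a_{j+1}).
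\end{equation}

\subsection{Clusters}
Let $Y_k$ index all evaluations made by devices of type $k$, together with one extra element $o$ located at $w^\star$. Then $|Y_k|\le M$. For $\nu\in\mathbb R^{Y_k}$ with $\nu_o=0$, write $V_k\nu=\sum_y\nu_yv_k(y)$.

Put $d_k(y)=\norm{y_{[0]}-e_k}$, and call $y\in Y_k$ \emph{far} if $d_k(y)\ge1/2$. The element $o$ is far, since $d_k(w^\star)\ge3/5$.

Fix a \emph{level} $1\le j\le J$. Join two far elements of $Y_k$ if they come from the same round or if $\norm{y_{[<j]}-y'_{[<j]}}\le2\rho_j$. The connected components are the \emph{$k$-clusters}. The one containing $o$ is the \emph{base} cluster. Define the seminorm
\[
\norm\nu_{(j)}=\sup_h\sum_y\nu_yh(y),
\]
where $h:Y_k\to[-1,1]$ vanishes on elements that are not far and satisfies $|h(y)-h(y')|\le\norm{y_{[<j]}-y'_{[<j]}}/\rho_j$. We use three elementary facts.
\begin{itemize}
\item[(F1)] The unit mass $\mathbf 1_o$ has seminorm one, since $\rho_j\le1/10$.
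\item[(F2)] The seminorm of $\nu$ is the sum of the seminorms of its restrictions to the clusters. Indeed, clusters are more than $2\rho_j$ apart, so test functions can be chosen independently on each.
\item[(F3)] Passing from level $j$ to $j-1$ can only merge clusters and decrease the seminorm.
\end{itemize}

\begin{lemma}\label{lem:detect}
For every $\nu\in\mathbb R^{Y_k}$,
\[
\norm\nu_{(j)}\le5M\Big(\Big\lVert\sum_y\nu_y\phi_j(y)\Big\rVert+R^{-1/4}\norm\nu_1\Big).
\]
\end{lemma}
\begin{proof}
Consider the span of at most $M$ functions $s\mapsto e^{is\omega}$. For an orthonormal basis of this space in $L^2[0,1]$, the sum of squared moduli has integral at most $M$, so it is at most $M$ at some $s_0\in[0,1]$. By Cauchy--Schwarz, $|\psi(s_0)|^2\le M\int_0^1|\psi|^2$ for all $\psi$ in the space. The space is shift invariant, so $|\psi(0)|^2\le M\int_{-1}^1|\psi|^2$. Applying this for each $\gamma$ gives, for any $I\subseteq Y_k$,
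\begin{equation}\label{eq:nik}
\Big|\sum_{y\in I}\nu_y\Big|^2\le2M\Big\lVert\sum_{y\in I}\nu_y\Phi(y_{[<j]}/r_j)\Big\rVert^2 .
\end{equation}
Partition $Y_k$ into the components $I$ obtained by joining elements whose layers below $j$ are within $r_j\sqrt R$. Write $m_I=\sum_{y\in I}\nu_y$, $A=\norm\nu_1$ and $Z=\norm{\sum_y\nu_y\phi_j(y)}$. By \eqref{eq:kernel}, features from different components have inner product at most $2/\sqrt R$. Summing \eqref{eq:nik} therefore gives
\[
\sum_Im_I^2\le2M\big((Z+A/R)^2+2A^2/\sqrt R\big).
\]
Hence $\sum_I|m_I|\le2MZ+4MAR^{-1/4}$. A test function varies by at most $Mr_j\sqrt R/\rho_j=M/\sqrt R$ on a component. So $\sum_y\nu_yh(y)\le\sum_I|m_I|+MA/\sqrt R$, which proves the lemma.
\end{proof}

The \emph{anchors} are the iterates $w^0,\dots,w^T$, distinguished by their indices, and $o$, which stands for $w^\star$. The anchor $w^t$ is \emph{attached} to the $k$-cluster containing the far type-$k$ evaluations of round $t$, if there are any. The anchor $o$ is attached to every base cluster.

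\begin{lemma}\label{lem:transfer}
For each $k$-cluster $\cX$ at level $j$ there are numbers $\kappa_p>0$, indexed by its attached anchors, such that any two of these anchors satisfy
\begin{equation}\label{eq:transfer}
p=(\kappa_p/\kappa_{p'})\,p'+V_k\lambda+\xi .
\end{equation}
Here $1/Q\le\kappa_p/\kappa_{p'}\le Q$, $\norm\lambda_1\le Q$, $\norm{\xi_{[<j]}}\le Q\rho_j$, and all far elements in the support of $\lambda$ lie in $\cX$.
\end{lemma}
\begin{proof}
Each $y\in\cX$ has the form $y=\pi_yp+V_kb_y$ for an attached anchor $p$. This is \eqref{eq:local}, with $\pi_o=1$ and $b_o=0$. The coefficients sum to one and $\pi_y\ge0$, so \eqref{eq:v0} gives
\[
\pi_yd_k(p)=d_k(y)+O(\Lambda a_1)\ge1/4.
\]
Consequently $1/(4\Lambda)\le d_k(p)\le2M^3$ and $\pi_y\ge M^{-4}$.

Suppose that $y,y'\in\cX$ have anchors $p,p'$ and are within $2\rho_j$ below layer $j$. Then
\[
p=\frac{\pi_{y'}}{\pi_y}p'+V_k\frac{b_{y'}-b_y}{\pi_y}+\frac{y-y'}{\pi_y},
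\]
and $\pi_{y'}/\pi_y=(1+O(M/R))\,d_k(p)/d_k(p')$.

Such pairs connect all attached anchors. Choose a spanning tree and compose these identities along its paths, which have at most $T$ edges. Opposite directions of an edge have reciprocal gains, so the gain of a path has the form $\kappa_p/\kappa_{p'}$. The ratios of the $d_k$ telescope, so every path has gain at most $16\Lambda M^3\le M^5$. Thus $\norm\lambda_1\le2T\Lambda M^9\le Q$ and $\norm{\xi_{[<j]}}\le2TM^9\rho_j\le Q\rho_j$.
\end{proof}

\subsection{Certificates}
We now describe runs, read backward in time, in a form that is preserved by taking shortcuts. All terms refer to a level $j$.

A \emph{link} from an anchor $p$ to an anchor $p'$ is an identity
\[
p=g\,p'+\sum_kV_k(\lambda_k+\zeta_k)+\xi,\qquad g\ge0,
\]
together with a set of \emph{active} types. If $k$ is not active, then $\lambda_k=0$. If $k$ is active, then $p'$ is attached to a $k$-cluster that contains the far support of $\lambda_k$. The $\zeta_k$ are the \emph{passive} coefficients. A \emph{transfer} is a link of the form \eqref{eq:transfer}, from level $j$ or higher, with $k$ as its only active type.

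A \emph{block} is a link, its \emph{head}, possibly followed by a transfer, its \emph{tail}. We use the following terms.
\begin{itemize}
\item The \emph{pivot} is the anchor where the head ends.
\item The \emph{types} of the block are those active in the head or the tail. Its \emph{weight} is their number, which we require to be at most $K$.
\item For each type $k$ of the block, the pivot is attached to a $k$-cluster, and we say that the block \emph{meets} this cluster. It contains the far support of the block's active type-$k$ coefficients.
\item A type is \emph{exposed} if it is active in the head but not in the tail.
\end{itemize}

A \emph{certificate} is a finite set of blocks, each with a successor that begins at the anchor where it ends. One block, beginning at $o$, is the \emph{start}, and all blocks are reachable from it. Following successors gives an infinite walk that eventually repeats a cycle. We require the product of the gains on this cycle to be less than one. The weight $W$ of the certificate is the sum of the weights of its blocks.

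The \emph{flow} $x_e\ge0$ of a link $e$ is the sum, over the visits of the walk to $e$, of the product of all earlier gains. Let $\omega(o)=0$, and let $\omega(p)=1$ for other anchors. The cost of a link is
\begin{multline*}
c_j(e)=\omega(p)+g\,\omega(p')+\frac{1+\sum_k(\norm{\lambda_k}_1+\norm{\zeta_k}_1)}{Q^2}\\
+\frac{\norm{\xi_{[<j+1]}}}{Q^2\rho_{j+1}}+\frac1\delta\sum_k\norm{\zeta_k}_{(j)},
\end{multline*}
and the \emph{cost} of the certificate is $\sum_ex_ec_j(e)$. By (F3), a certificate at level $j\ge2$ is also one at level $j-1$, with no larger cost.

If a block has a tail but no exposed type, we substitute the tail into the head to form a single link. This preserves the weight and does not increase the cost. We may therefore assume that every block with a tail has an exposed type, and hence weight at least two. In particular, the numbers of exposed types of the blocks sum to at least $W/2$.

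\begin{lemma}\label{lem:balance}
If a level-$j$ certificate has cost at most $\cC\le\cC_*$, then for every $k$,
\[
\Big\lVert\sum_ex_e\lambda_{e,k}-\theta_k\mathbf 1_o\Big\rVert_{(j)}\le\delta(\cC+1).
\]
\end{lemma}
\begin{proof}
Put $\nu_k=\sum_ex_e(\lambda_{e,k}+\zeta_{e,k})$. Substituting along the walk gives
\[
w^\star=\sum_kV_k\nu_k+\sum_ex_e\xi_e.
\]
The cost bound gives $\sum_k\norm{\nu_k}_1\le Q^2\cC_*$. It also bounds the last sum by $Q^2\cC_*a_j/R$ in layers $0,\dots,j$.

In layer $0$, \eqref{eq:v0} shows that the total mass of $\nu_k$ is $\theta_k+O(Q^2\cC_*/R)$. In layer $j$, where $w^\star$ vanishes, \eqref{eq:vj} then shows that
\[
\Big\lVert\sum_y\nu_{k,y}\phi_j(y)-\theta_k\phi_j(w^\star)\Big\rVert=O(Q^2\cC_*/R).
\]
Lemma~\ref{lem:detect} and the choice of $R$ give $\norm{\nu_k-\theta_k\mathbf 1_o}_{(j)}\le\delta$. The passive part of $\nu_k$ has seminorm at most $\delta\cC$.
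\end{proof}

\subsection{Shortening a certificate}
\begin{lemma}\label{lem:short}
Suppose that a certificate at level $j\ge2$ has weight $W$ and cost at most $\cC$, where $1\le\cC\le\cC_*$. For each of the following bounds there is a level-$(j-1)$ certificate of cost at most $15\cC$ whose weight is at most
\[
\text{\emph{(a)}}\ \ W-1,\qquad\qquad\text{\emph{(b)}}\ \ \Big(1-\frac1{4q}\Big)W+\frac52 .
\]
\end{lemma}
\begin{proof}
Both constructions insert level-$j$ transfers between old links and then discard unreachable blocks. A transfer from an anchor to itself is omitted. We first give the cost estimate that they share.

\emph{$\bullet$ Cost of rerouting.} Let $U(e)\in(0,\infty)$ be the level-$(j-1)$ cost of the old walk started at link $e$ with unit flow. For a block $b$, let $U_b$ be the value of $U$ at the link following its head. The \emph{continuation} of $b$ is its old successor if $b$ has no tail. Otherwise it is a new block of weight one, consisting of a copy of the tail and leading to that successor. In both cases it begins at the pivot and has value $U_b$. Copies count as old links.

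Suppose that whenever an old link $e$ is followed, through inserted transfers of total gain $g'$, by an old link $e'$, we have
\begin{equation}\label{eq:super}
U(e)\ge c_{j-1}(e)+g_e\,g'\,U(e').
\end{equation}
Costs are positive, so the new cycle has gain less than one. Let $U_0$ be the value of $U$ at the first old link of the new walk, multiplied by the gain preceding it. Iterating \eqref{eq:super} shows that the old links contribute at most $U_0$ to the new cost.

By Lemma~\ref{lem:transfer}, an inserted transfer has level-$(j-1)$ cost at most
\[
\omega(p)+g\,\omega(p')+3/Q\le4\big(\omega(p)+g\,\omega(p')\big),
\]
because $g\ge1/Q$ and $p,p'$ are not both $o$. In both constructions, every endpoint of an inserted transfer other than $o$ is shared with an adjacent old link. The flow at that endpoint is already counted in the first two terms of that link's cost. The new certificate therefore costs at most $5U_0$.

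\emph{$\bullet$ Proof of (a).} Every base cluster is met by some block. Otherwise Lemma~\ref{lem:balance}, (F1) and (F2) would give $\theta_k\le\delta(\cC+1)\le1/(4q)$, which is false. So the blocks that meet a base cluster, which we call \emph{base blocks}, have total weight at least $q$.

For each base block $b$ choose a base cluster that it meets. Let $\kappa_b$ be the gain of the transfer from its pivot to $o$ in that cluster. Let $U_0$ be the minimum of the value of the old start and all the numbers $U_b/\kappa_b$. If the old start attains the minimum, keep it. If instead $b^*$ attains it, start with the transfer from $o$ to the pivot of $b^*$, as a block of its own, followed by the continuation of $b^*$.

Now give every base block, in place of any old tail, its transfer to $o$ as tail and the start as successor. No block gains a type. Since $\kappa_bU_0\le U_b$, inequality \eqref{eq:super} holds, and the cost is at most $5\cC$.

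The walk returns to the start after the first base block that it reaches, so at most one base block survives. Its weight is at most $K$, and the new blocks have total weight at most two. The weight falls by at least $q-K-2=1$.

\emph{$\bullet$ Proof of (b).} Choose a type $k$ that is exposed in $n\ge W/(2q)$ blocks. For each $k$-cluster $\cX$, let $n_\cX$ be the number of blocks that meet it.

First consider the non-base clusters with $n_\cX=1$ in whose block $k$ is exposed. In each such head $e$, make $k$ inactive and move $\lambda_{e,k}$ into $\zeta_{e,k}$. The far part of $x_e\lambda_{e,k}$ is the restriction to $\cX$ of the vector in Lemma~\ref{lem:balance}. By (F2), the seminorms of all these vectors sum to at most $\delta(\cC+1)$. So the cost becomes at most $2\cC+1\le3\cC$, and each of these blocks loses one unit of weight.

Next consider each cluster with $n_\cX\ge2$. For a block $b$ meeting it, let $\kappa_b$ be the number that Lemma~\ref{lem:transfer} assigns to its pivot. Choose $b^*$ minimizing $U_b/\kappa_b$ and leave it unchanged. Give every other such block, in place of any old tail, the transfer from its pivot to that of $b^*$. Its successor becomes the continuation of $b^*$, of which a single copy is made. No block gains a type. Since $(\kappa_b/\kappa_{b^*})U_{b^*}\le U_b$, inequality \eqref{eq:super} holds, and the cost is at most $15\cC$.

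After any original block meeting $\cX$, the walk proceeds to the successor of $b^*$, either directly or through the copy. So once the walk reaches a second original block of the same cluster, it finds no further new block except possibly that copy. Hence every cluster keeps at most one original block, with at most one exception, which keeps two.

Each discarded block lowers the weight by at least one. If the copy survives and $b^*$ does not, then $b^*$ had a tail and weight at least two, which pays for the copy. Both can survive only in the exceptional cluster. This step therefore lowers the weight by at least $\sum_{n_\cX\ge2}(n_\cX-1)-2$.

Finally, $n_\cX-1\ge n_\cX/2$ when $n_\cX\ge2$. All but at most one of the $n$ blocks are treated in one of the two steps. The total decrease is at least $(n-1)/2-2\ge W/(4q)-5/2$.
\end{proof}

\subsection{Completing the proof}
Suppose that $\norm{w^T-w^\star}\le\rho_{J+1}$. Form a level-$J$ certificate from the following blocks without tails:
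\begin{itemize}
\item the link $w^\star=w^T+\xi$ from $o$ to $w^T$;
\item the links \eqref{eq:global} for $t=T-1,\dots,0$;
\item the link $w^0=0\cdot w^0$, which is its own successor.
\end{itemize}
In round $t$, the active types are those with a far evaluation. The coefficients of the other types are passive and have seminorm zero. The weight is at most $KT$. All flows are at most $\Lambda$, so the cost is at most $2+(T+1)\Lambda(\Lambda+2)\le M^3$.

While $W\ge20q$, Lemma~\ref{lem:short}(b) multiplies the weight by at most $1-1/(8q)$. After at most $\lceil8q\ln T\rceil$ applications we have $W<20q$. At most $20q$ applications of part (a) then make the weight negative, which is impossible. We have used at most $J-1$ applications, so each was made at a level $j\ge2$ and with cost at most $15^JM^3=\cC_*$. This contradiction proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:pos}}
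Use $q=K+2$ types, with fractions $\theta_k\ge1/(2q)$, and set $r=1/(128qT)$. For $w=(x,z)\in\mathbb R^q\times\mathbb R$, let
\[
F_k(w)=\tfrac12\norm w^2-x_k-\frac{r^2}6\sin\Big(\frac zr\Big)\Big(1-e^{-\norm{x-\theta}^2/r^2}\Big).
\]
The last term has Hessian norm at most $1/2$ and zero gradient at $(\theta,0)$. So the instance is well conditioned, with $w^\star=(\theta,0)$.

The $x$-part of $v_k(y)$ is within $r/6$ of $e_k$, and its $z$-part has absolute value at most $r/6$. All points of a nonnegative run are convex combinations of $0$ and such vectors, so they have $|z|\le r/6$. At these points the $z$-part of $v_k(y)$ is nonnegative. It is at least $r/10$ if $y$ is \emph{bad}, meaning that its $x$-part is more than $r$ from $\theta$.

Put $s_t=g_t\cdots g_{T-1}$, with $s_T=1$. An evaluation $y$ in round $t$ has \emph{mass} $s_{t+1}\lambda_y$, its coefficient in $w^T$. Let $\theta_kZ_k^t$ be the mass of all type-$k$ evaluations before round $t$. Then $Z^0=0$, each $Z_k^t$ is nondecreasing in $t$, and
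\begin{equation}\label{eq:Z}
\sum_k\theta_kZ^t_k\le s_t,\qquad|s_tx_k^t-\theta_kZ_k^t|\le s_tr/6.
\end{equation}
We may assume $\norm{w^T-w^\star}\le r$, since otherwise we are done. Then $Z_k^T\in[1/2,2]$ for all $k$.

Suppose that a type-$k$ evaluation $y$ in round $t$ is not bad. For $i\ne k$, \eqref{eq:local} gives $|\pi_yx_i^t-\theta_i|\le7r/6$. With \eqref{eq:Z}, this gives $|\pi_yZ_i^t-s_t|\le4qrs_t$. If $s_t>0$, the ratio of any two such $Z_i^t$ is at most $1+16qr$. If $s_t=0$, they all vanish. In either case
\begin{equation}\label{eq:close}
|Z_i^t-Z_{i'}^t|\le32qr=1/(4T)\qquad\text{for all }i,i'\ne k.
\end{equation}

Let $m_t$ be the second smallest coordinate of $Z^t$, and suppose that $u_t=m_{t+1}-m_t>1/(4T)$. At least two coordinates do not change in round $t$, so one of them, $i'$, has $Z_{i'}^t\ge m_{t+1}$. Of the two smallest coordinates of $Z^t$, one, say $k$, increases by at least $u_t$. The other, $i$, has $Z_i^t\le m_t$. The pair $i,i'$ violates \eqref{eq:close}. So all type-$k$ evaluations in this round are bad, and their mass is at least $u_t/(2q)$.

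The $u_t$ sum to at least $1/2$, and those not exceeding $1/(4T)$ contribute at most $1/4$. The bad mass is therefore at least $1/(8q)$, and $z^T\ge r/(80q)$.\hfill$\square$

\section{Proofs of Lemma~\ref{lem:cycle} and Theorem~\ref{thm:neg}}\label{app:neg}
Here $O(\cdot)$ hides constants that depend only on $N$, except in the final convergence rates.

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
\emph{$\bullet$ Constructing the cycle.} Let $X=X_1\cdots X_N$, and work in $\mathbb Z[X_1,\dots,X_N]$ modulo all $(X_k-1)^2$. This ring is torsion free, and in it $(X-1)^{N+1}=0$. Over $\mathbb Q$ the logarithm is thus a finite series, and $\log X=\sum_k\log X_k$ reads
\[
\sum_{i=1}^N\frac{(-1)^{i-1}}i(X-1)^i=\sum_k(X_k-1).
\]
Multiplying by $D$, we obtain integer polynomials $P_k$ with
\begin{equation}\label{eq:poly}
\sum_k\big[D(X_k-1)+P_k(X_k-1)^2\big]\equiv0\pmod{X-1}.
\end{equation}

Consider the graph on $\mathbb Z^N/\mathbb Z(1,\dots,1)$ with an oriented edge $[y,k,b]$ from $y$ to $y+be_k$ for each $y$, each $k$ and $b\in\{1,2\}$. Identify vertices with monomials modulo $X-1$, and let $P_k[y]$ be the coefficient of $P_k$ at $y$. The boundary of $[y,k,2]-2[y,k,1]$ is the monomial $y$ times $(X_k-1)^2$. By \eqref{eq:poly}, the integer chain
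\[
-D\sum_k[0,k,1]-\sum_{k,y}P_k[y]\big([y,k,2]-2[y,k,1]\big)
\]
has zero boundary. The graph is connected, so there is a closed walk from $0$ whose net traversal counts $c(y,k,b)$ are the coefficients of this chain. They satisfy
\begin{equation}\label{eq:cancel}
c(y,k,1)+2c(y,k,2)=-D\,\mathbf 1_{y=0}\qquad\text{for all }y,k.
\end{equation}
For each forward traversal of $[y,k,b]$ perform the negated update, and for each backward traversal perform the \fedprox{} update. In both cases the gradient is evaluated at the model held while the walk is at $y$.

\emph{$\bullet$ Bounding the error.} Let $\Gamma=\max_k\norm{\nabla F_k(x)}$, let $n$ be the length of the walk, and take $\eta\le1/(4nL)$. The proximal steps are then well defined. The largest distance $\ell$ of an intermediate model from $x$ satisfies $\ell\le2n\eta(\Gamma+L\ell)$, so $\ell=O(\eta\Gamma)$.

Lift the walk to $\mathbb Z^N$. When the lifted walk is at $Y$, the model equals
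\begin{equation}\label{eq:first}
x+\eta\sum_kY_k\nabla F_k(x)+O(L\eta^2\Gamma).
\end{equation}
Fix a representative $\bar y\in\mathbb Z^N$ of each visited vertex $y$, with $\bar0=0$. Put $p_y=x+\eta\sum_k\bar y_k\nabla F_k(x)$. Two representatives differ by a multiple of $(1,\dots,1)$. So at every visit to $y$, the model is within $O(\eta\norm{\nabla f(x)}+L\eta^2\Gamma)$ of $p_y$.

Sum the updates, replacing each evaluation point by the corresponding $p_y$. Up to the error claimed in the lemma, $W_\eta(x)-x$ equals
\[
\eta\sum_{y,k,b}b\,c(y,k,b)\nabla F_k(p_y).
\]
By \eqref{eq:cancel}, this is $-DN\eta\nabla f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $h=DN\eta$, and take $\eta\le1/(C_NL\sqrt B)$ with $C_N$ large. By Lemma~\ref{lem:cycle} and Assumption~2, $W_\eta(x)=x-h(\nabla f(x)+\xi)$ with $\norm\xi\le\frac14\norm{\nabla f(x)}+O(L^2h^2G)$. Since $hL\le1$, Assumption~1 gives
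\begin{align}
f(W_\eta(x))&\le f(x)-\tfrac h2\norm{\nabla f(x)}^2+\tfrac h2\norm\xi^2\nonumber\\
&\le f(x)-\tfrac h4\norm{\nabla f(x)}^2+O(L^4G^2h^5).\label{eq:desc}
\end{align}

For (a), take $h=1/\big(C_NL(\sqrt B+\sqrt{G/\epsilon})\big)$ with $C_N$ large. Every cycle that begins with $\norm{\nabla f}>\epsilon$ then lowers $f$ by at least $h\epsilon^2/8$. There are at most $8\Delta/(h\epsilon^2)$ such cycles.

For (b), let $f$ be $m$-strongly convex. Number the cycles $s=s_0,s_0+1,\dots$ and use $h_s=10/(ms)$, with $s_0\ge5$ large enough to meet the bound on $\eta$. By \eqref{eq:desc}, the loss gaps satisfy
\[
\Delta_{s+1}\le(1-5/s)\Delta_s+A/s^5
\]
for a constant $A\ge s_0^4\Delta_{s_0}$. Since $(1-4/s)s^{-4}\le(s+1)^{-4}$, induction gives $\Delta_s\le A/s^4$. Strong convexity converts this into distance $O(1/s^2)$.
\end{proof}

The upper bound quoted after Theorem~\ref{thm:pos} follows in the same way. For one \fedprox{} update per device in cyclic order, \eqref{eq:first} bounds the error by $O(L\eta^2\Gamma)$. With $\eta\le1/(C_NLB)$, the last term of \eqref{eq:desc} becomes $O(L^2G^2h^3)$. The same recursion then gives $\Delta_s=O(1/s^2)$, and hence distance $O(1/T)$.

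\end{document}
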